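# Heavy-Ball Momentum in Continuous Time: The Minimax Discretization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Piece-wise differential equations, such as the Heavy-Ball Flow (HBF) of Lyu et al. (2025), follow the Heavy-Ball (HB) momentum method to any order of the step size when the loss is smooth enough. We determine the best accuracy that any such equation can reach. Let $\eta$ be the step size, $\mu$ the momentum factor and $h=\eta/(1-\mu)$, and let the loss have $\alpha+1$ bounded derivatives in dimension at least two. If the vector field may change every $m$ steps, the minimax error after a short burn-in is $\Theta(mh^{\alpha+1})$, with constants independent of $\mu$. If the fields must have Lipschitz constants comparable to that of the rescaled gradient flow, it is $\Theta(h^\alpha)$, however often they change. Thus HBF has the optimal order among regular models, but its error can be reduced by a factor of order $(1-\mu)^\alpha$. Rapid switching between stiff fields gains exactly one further order. The lower bounds come from losses that resonate with the step length. The extra order comes from a commutator construction that stops local errors from accumulating.

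## 1 Introduction

Gradient descent (GD) and Polyak's Heavy-Ball (HB) method are often studied through differential equations. Conclusions reached in this way are only as reliable as the *discretization error* between the equation and the iterates allows. For HB, the rescaled gradient flow (RGF)

$$\dot\beta=-\frac{\nabla L(\beta)}{1-\mu}$$

has error $O(\eta)$ (Kovachki and Stuart, 2021). Ghosh et al. (2023) reached $O(\eta^2)$ by letting the vector field change at each step. Lyu et al. (2025) added counter terms to this piece-wise equation and obtained the HB Flow (HBF), with error $O(\eta^\alpha)$ for any prescribed $\alpha$.

In their Appendix A.1, Lyu et al. name two limits of the construction. They conjecture that its effectiveness is governed by $\psi=\eta/(1-\mu)^2$. They also note that order $r$ needs at least $r$ bounded derivatives of $L$, since these appear in the counter terms. Both observations concern one particular series. We ask whether they constrain *every* piece-wise differential equation.

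**Contributions.** Let $h=\eta/(1-\mu)$, and let the loss have $\alpha+1$ bounded derivatives.

1. We find the minimax error of piece-wise flows, uniformly in $\mu$ (Theorem 2.1). It is $\Theta(mh^{\alpha+1})$ when the field may change every $m$ steps, and $\Theta(h^\alpha)$ under a Lipschitz constraint. The first lower bound needs no derivative bound on the fields.
2. We show that HBF of order $\alpha$ can have error $c\psi^\alpha$, in line with the conjecture (Proposition 3.1). The optimal error depends on the smaller quantity $h$, so this limit belongs to HBF and not to piece-wise flows in general.
3. We show that the smoothness limit does apply to all piece-wise flows, and that it is attained (Corollary 3.2). With $r$ derivatives, order $r$ is achievable after the burn-in, and one fixed compactly supported loss rules out every higher order. In the worst case, truncations of HBF stop at order $r-1$.

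### 1.1 Related Works

**Continuous approximation.** Besides Lyu et al. (2025), the closest work is Cattaneo and Shigida (2025). They independently derive piece-wise equations of every order for fixed $\mu$. They also show that HB is exactly GD on step-dependent losses, and GD on one modified loss along an invariant manifold. Our Lemma A.1 is their first representation with derivative bounds uniform in $\mu$, and Lemma B.1 runs the second in reverse. Lemma A.2 is classical backward error analysis (Hairer et al., 2006). For analytic problems, exponentially small upper bounds are known (Hairer, 1999; Gelfreich and Vieiro, 2024). These results bound the error of particular equations. We know of no earlier minimax rate over all piece-wise flows.

**Maps that are not flows.** Isolated heteroclinic points prevent a map from being the time-one map of a flow (Palis, 1969), and discretization can create such points by splitting a connecting orbit (Fiedler and Scheurle, 1996). Obstructions that persist under uniform perturbations appear in Bonomo and Varandas (2020) and Liu et al. (2026). Our main lower bound makes Palis's obstruction quantitative in the uniform norm, using isolated invariant sets (Conley, 1978).

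**Products of flows.** Compactly supported diffeomorphisms isotopic to the identity are products of flows; see Agrachev and Caponigro (2009), Haller et al. (2013) and Rouhvarzi and Kratsios (2025). We need more, because every factor must stay close to one prescribed step. We borrow fragmentation from this literature, and the displacement trick for commutators from Anderson (1958) and Burago et al. (2008).

### 1.2 Preliminaries

**Notations.** Fix integers $\alpha\ge1$, $d\ge2$ and a number $T>0$. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\alpha,d,T$. We write $\|g\|$ for the supremum norm, and set

$$\|g\|_\alpha=\max_{0\le j\le\alpha}\|\nabla^jg\|,\qquad \ell(g)=\operatorname{Lip}(g-\mathrm{id}).$$

Juxtaposition of transformations of $\mathbb R^d$ denotes composition, and $\mathbf e$ is the first coordinate vector. The class of losses is

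$$\mathcal L_\alpha=\{L\in C^{\alpha+1}(\mathbb R^d):\ \|\nabla L\|_\alpha\le1\}.$$

**Heavy-Ball momentum method.** For $\mu\in[0,1)$, HB started at rest is

$$\beta_{k+1}=\beta_k-\eta\nabla L(\beta_k)+\mu(\beta_k-\beta_{k-1}),\qquad\beta_{-1}=\beta_0 .$$

We put

$$h=\frac{\eta}{1-\mu},\qquad \psi=\frac{\eta}{(1-\mu)^2},\qquad N=\Big\lfloor\frac Th\Big\rfloor,\qquad n=\Big\lceil\frac{4(\alpha+1)\log(1/h)}{1-\mu}\Big\rceil .$$

Here $N$ is the length of the run, and $n$ is the *burn-in* needed to forget the zero initial momentum. Throughout, for a small enough constant $c_0$, we assume

$$h\le1/3,\qquad\psi\log(1/h)\le c_0. \tag{1}$$

Then $h\le\psi\le c_0$, $nh\le Cc_0$ and $n\le N/2$. Condition (1) holds for fixed $\mu$ and small $\eta$. It also holds for $\mu$ near $1$ when $\eta\le(1-\mu)^{p}$ with a fixed $p>2$.

## 2 Piece-wise Flows and Their Minimax Discretization Error

A *piece-wise flow* is an equation

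$$\dot\beta=\eta^{-1}W_k(\beta)\quad\text{for }t\in[k\eta,(k+1)\eta),\qquad\beta(0)=\beta_0,$$

where each $W_k$ is *admissible*, meaning that it is continuous and has unique solutions defined for all time. The fields may depend in any way on $L,\eta,\mu,k$, but not on $\beta_0$. HBF is an example. The discretization error is $\varepsilon_k=\beta(k\eta)-\beta_k$, and $\|\varepsilon_k\|$ is its supremum over $\beta_0$.

We measure two resources.

- The flow has *dwell time* $m$ if $W_k$ does not change on any range $n+im\le k<n+(i+1)m$ with $i\ge0$. Thus $m=1$ is no restriction, and $m=N$ means a single field after the burn-in.
- Its *stiffness* is $\max_k\operatorname{Lip}(W_k)/h$. The RGF has stiffness at most $1$.

The minimax error is

$$\mathcal E(m,K)=\sup_{L\in\mathcal L_\alpha}\ \inf\ \max_{n\le k\le N}\|\varepsilon_k\|,$$

where the infimum is over flows with dwell time $m$ and stiffness at most $K\in[1,\infty]$.

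**Intuition of our approach.** On a unit slope, HB advances by $h$ per step. Add to the gradient a ripple of wavelength $h$, which the class $\mathcal L_\alpha$ allows to have height of order $h^\alpha$. HB samples the ripple at the same phase each time, so it drifts at a rate that depends on that phase. An autonomous flow commutes with its own fractional steps, which shift the phase. It therefore has difficulty treating different phases differently. This costs $h^{\alpha+1}$ per step, and the question is whether the cost must accumulate.

**Overview of our approach.** For fields of bounded stiffness it must, as we show by averaging the commutation relation for the half step. For arbitrary fields, we place the ripple on an orbit joining two saddles. A topological argument then shows that the cost accumulates for as long as one field is kept.

When the field is changed, errors can be cancelled. Conjugating a flow by a local change of coordinates inserts a correction in one small ball and its inverse one step downstream. We let the same flow shrink the unwanted inverse to a negligible size. A second flow then undoes the shrinking.

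### 2.1 Matching Upper and Lower Bounds

**Theorem 2.1 (Minimax discretization error).** *Assume (1) and let $1\le m\le N$.*

*(i) Without a stiffness constraint,*
$$c\,m\,h^{\alpha+1}\le\mathcal E(m,\infty)\le C\,m\,h^{\alpha+1}.$$

*(ii) We have $\mathcal E(m,K)\ge c\,h^\alpha/K$ for every $K\ge1$, and $\mathcal E(m,K)\le Ch^\alpha$ for every $K\ge C$.*

*During the burn-in, the flows giving the upper bounds satisfy $\|\varepsilon_k\|\le Cnh^{\alpha+1}\le Ch^\alpha$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**Remark 1.** With $J$ pieces of equal length after the burn-in, the optimal error is $\Theta(h^\alpha/J)$. Neither resource helps alone. A single field of any stiffness cannot beat $h^\alpha$, and neither can any number of fields of bounded stiffness. Reaching $h^{\alpha+1}$ requires both $m=O(1)$ and $K\ge c/h$.

**Remark 2.** For $m=1$, the upper bound holds for a run of any finite length, with a constant independent of that length. In particular there is no factor $e^{CT}$, even for nonconvex losses.

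**Remark 3.** The case $\mu=0$ gives the same rates for GD.

| Model | Worst-case error on $\mathcal L_\alpha$ |
|---|---|
| HBF of order $\alpha$, for $\mu\ge1/2$ | at least $c\,\eta^\alpha/(1-\mu)^{2\alpha}$ |
| Best flow of bounded stiffness | $\Theta\big(\eta^\alpha/(1-\mu)^{\alpha}\big)$ |
| Best single field after the burn-in | $\Theta\big(\eta^\alpha/(1-\mu)^{\alpha}\big)$ |
| Best unrestricted piece-wise flow | $\Theta\big(\eta^{\alpha+1}/(1-\mu)^{\alpha+1}\big)$ |

*Table 1: Accuracy of continuous time models of HB.*

## 3 Implications for HBF

### 3.1 Dependence on the Momentum Factor

**Proposition 3.1 (Lower bound for HBF).** *There is a loss in $\mathcal L_\alpha$, quadratic near the origin, on which HBF of order $\alpha$ has $\|\varepsilon_N\|\ge c\psi^\alpha$ whenever $\mu\ge1/2$ and (1) holds.*

By Theorem 2.1(ii), a flow of bounded stiffness achieves $C(1-\mu)^\alpha\psi^\alpha$ on the whole class. For example, when $\eta=(1-\mu)^3$, its error is $O(\psi^{2\alpha})$.

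### 3.2 Dependence on the Smoothness of the Loss

**Corollary 3.2 (Optimal order for a given smoothness).** *Fix $\mu$ and an integer $r\ge2$, and let $\eta\to0$.*

*(a) Every $L\in\mathcal L_{r-1}$ has piece-wise flows with $\|\varepsilon_k\|=O(\eta^r)$ for $n\le k\le N$. In the first $n=O(\log(1/\eta))$ steps their error is $O(\eta^r\log(1/\eta))$.*

*(b) There is one compactly supported $L\in\mathcal L_{r-1}$ for which no family of piece-wise flows has $\max_{n\le k\le N}\|\varepsilon_k\|=O(\eta^{p})$ with $p>r$.*

**Comparison with longer truncations of HBF.** Further counter terms do not produce the extra order. Fix $\mu$. The loss in Appendix B.1 is smooth and satisfies $\|\nabla^{j+1}L\|\le C_j\eta^{1-j}$ for all $j\ge1$. In HBF, the coefficient of $\eta^j$ in $W_k$ is a sum of products of $j$ derivatives of $\nabla L$ of total order $j-1$, with weights bounded in $k$. Every term of $W_k$ is therefore $O(\eta)$-Lipschitz. So each fixed truncation has bounded stiffness on this loss, and its error is at least a constant times $\eta^{\alpha}=\eta^{r-1}$.

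## 4 Conclusion

We have determined, up to constants, how accurately piece-wise flows can follow HB on losses of finite smoothness. Regular models improve on HBF in the momentum factor but not in the order. Unrestricted models gain one order and no more.

**Limitation and future directions.** Our fields depend on the loss nonlocally, so they do not replace the explicit formulas of HBF. We do not know whether the bound $h^\alpha/K$ is attained when $K$ grows, or whether the extra factor $n$ during the burn-in is necessary. The hard losses are nonconvex, and the one for Theorem 2.1(ii) is an unbounded slope. Convex losses may admit better rates.

## References

- A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré C*, 2009.
- R. D. Anderson. The algebraic simplicity of certain groups of homeomorphisms. *Amer. J. Math.*, 1958.
- W. Bonomo and P. Varandas. Continuous flows generate few homeomorphisms. *Proc. Edinburgh Math. Soc.*, 2020.
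- D. Burago, S. Ivanov and L. Polterovich. Conjugation-invariant norms on groups of geometric origin. *Adv. Stud. Pure Math.* 52, 2008.
- M. D. Cattaneo and B. Shigida. Modified loss of momentum gradient descent: fine-grained analysis. arXiv:2509.08483, 2025 (revised 2026).
- C. Conley. *Isolated Invariant Sets and the Morse Index*. AMS, 1978.
- B. Fiedler and J. Scheurle. Discretization of homoclinic orbits, rapid forcing and "invisible" chaos. *Mem. AMS*, 1996.
- V. Gelfreich and A. Vieiro. On exponentially accurate approximation of a near the identity map by an autonomous flow. arXiv:2411.03188, 2024.
- A. Ghosh, H. Lyu, X. Zhang and R. Wang. Implicit regularization in heavy-ball momentum accelerated stochastic gradient descent. *ICLR*, 2023.
- E. Hairer. Backward error analysis for multistep methods. *Numer. Math.*, 1999.
- E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration*. Springer, 2006.
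- S. Haller, T. Rybicki and J. Teichmann. Smooth perfectness for the group of diffeomorphisms. *J. Geom. Mech.*, 2013.
- N. Kovachki and A. Stuart. Continuous time analysis of momentum methods. *JMLR*, 2021.
- Q. Liu, Q. Lü and E. Zuazua. Autonomous flows: exact finite interpolation and uniform approximation obstructions. arXiv:2609.14002, 2026.
- B. Lyu, X. Zhang, F. Zheng, H. Wang, Z. Wang and Z. Zhu. Heavy-ball momentum method in continuous time and discretization error analysis. *NeurIPS*, 2025. arXiv:2506.14806.
- J. Palis. On Morse–Smale dynamical systems. *Topology*, 1969.
- H. Rouhvarzi and A. Kratsios. Autonomous-flow-based generation. arXiv:2511.09902, 2025.

# Appendix

- Appendix A proves the upper bounds of Theorem 2.1.
- Appendix B proves its lower bounds.
- Appendix C contains the proofs for Section 3.

We write $X_k$ for the map $\beta_0\mapsto\beta_k$ and $Y_k$ for the map $\beta_0\mapsto\beta(k\eta)$.

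## A Proofs for Section 2: Upper Bounds

We use three lemmas, proved in A.2–A.4. Define

$$\mathcal Tu=-(1-\mu)\nabla L+\mu\,u\circ(\mathrm{id}+hu)^{-1},\qquad u_{-1}=0,\quad u_k=\mathcal Tu_{k-1},\quad F_k=\mathrm{id}+hu_k .$$

**Lemma A.1.** *For $L\in\mathcal L_\alpha$ we have $\|u_k\|_\alpha\le2$ and $X_{k+1}=F_kX_k$. For $k\ge n/2$ we have $\|F_k-F_n\|\le Ch^{\alpha+2}$. The same bound holds with $F_n$ replaced by any bijection $F=\mathrm{id}+hu$ such that $u$ is bounded and $\mathcal Tu=u$.*

**Lemma A.2.** *If $\|u\|_\alpha\le2$, there is a smooth field $W$ with $\operatorname{Lip}(W)\le Ch$ whose time-one map is within $Ch^{\alpha+1}$ of $\mathrm{id}+hu$.*

**Lemma A.3 (Cancelling errors by switching).** *There are $M\in\mathbb N$ and $\delta,C>0$, depending only on $d$, with the following property. Let $W$ be a smooth $\delta$-Lipschitz field with flow $\Phi^t$. Let $G$ be a $C^1$ map with $\ell(G)\le\delta$ and $\|G-\Phi^M\|\le\epsilon$, where $\epsilon>0$. Then for every $\zeta>0$ there are admissible fields with flows $\Psi_1,\dots,\Psi_M$ such that*

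$$\|\Psi_j^t-\Phi^t\|\le C\epsilon\quad(0\le t\le1),\qquad\|\Psi_M^1\cdots\Psi_1^1-G\|\le\zeta .$$

### A.1 Proof of the Upper Bounds in Theorem 2.1

**Step I: bounded stiffness.** Let $V_k$ be the field that Lemma A.2 gives for $u_k$, and take $W_k=V_{\min(k,n)}$. This flow has stiffness at most $C$ and uses a single field after the burn-in. By Lemmas A.1 and A.2,

$$\|\varepsilon_{k+1}\|\le(1+2h)\|\varepsilon_k\|+Ch^{\alpha+1}.$$

Hence $\|\varepsilon_k\|\le Ckh^{\alpha+1}$ for $k\le N$. This proves the upper bound in (ii), and the one in (i) when $mh$ exceeds a small constant. From now on $mh$ is small.

**Step II: removing the burn-in error.** Let $\Phi$ be the flow of $V_n$, so that $\|F_k-\Phi^1\|\le Ch^{\alpha+1}$ for $k\ge n/2$. We have $n\ge2M$ when $c_0$ is small. Use $V_k$ for $k<n-M$, and put $G=X_nY_{n-M}^{-1}$. Then

$$\ell(G)\le Cnh\le\delta,\qquad\|G-\Phi^M\|\le Cnh^{\alpha+1}.$$

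Lemma A.3 supplies the next $M$ fields. They keep the error below $Cnh^{\alpha+1}$ and give $\|\varepsilon_n\|\le\zeta$.

**Step III: the remaining steps.** Divide the later steps into blocks of length $Mm$. For the block starting at $k$, apply Lemma A.3 with

$$W=mV_n,\qquad G=F_{k+Mm-1}\cdots F_k,\qquad\epsilon=Cmh^{\alpha+1}.$$

Use each resulting field, divided by $m$, for $m$ steps. Inside the block the error is at most $C(\|\varepsilon_k\|+mh^{\alpha+1})$, and at its end it is at most $2\|\varepsilon_k\|+\zeta$. The choice $\zeta=2^{-N-1}h^{\alpha+1}$ finishes the proof. Only $\zeta$ depends on $N$ in Steps II and III, which gives Remark 2. ∎

### A.2 Proof of Lemma A.1

If $\|u\|_\alpha\le2$, then $F=\mathrm{id}+hu$ is a $C^\alpha$ diffeomorphism with $\|F^{-1}-\mathrm{id}\|_\alpha\le Ch$. The chain rule and $h=(1-\mu)\psi$ give

$$\|\mathcal Tu\|_\alpha\le1-\mu+2\mu(1+Ch)\le2 .$$

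The identity $\beta_{k+1}=F_k(\beta_k)$ follows by induction from $\beta_k-\beta_{k-1}=hu_{k-1}(F_{k-1}^{-1}\beta_k)$.

Let $\tilde F=\mathrm{id}+h\tilde u$ be any bijection with $\tilde u$ bounded. Since $u\circ F^{-1}=(\mathrm{id}-F^{-1})/h$ and $\operatorname{Lip}(F^{-1})\le(1-2h)^{-1}$,

$$\|\mathcal Tu-\mathcal T\tilde u\|\le\frac{\mu}{1-2h}\|u-\tilde u\|\le\frac{1+\mu}2\|u-\tilde u\|,$$

where we used $\psi\le1/4$. For $k\ge n/2$ we have $((1+\mu)/2)^k\le h^{\alpha+1}$. A bounded fixed point of $\mathcal T$ has supremum norm at most $1$. Both remaining claims follow. ∎

### A.3 Proof of Lemma A.2

Mollify $u$ at scale $h$ with a smooth compactly supported kernel whose moments of orders $1,\dots,\alpha-1$ vanish. The result $\bar u$ satisfies

$$\|\bar u-u\|\le Ch^\alpha,\qquad\|\nabla^j\bar u\|\le C_jh^{-(j-\alpha)_+}.$$

Put $f_1=\bar u$. For $j\ge2$, let $-f_j$ be the coefficient of $t^j$ in the Lie series of the time-one map of $\sum_{i<j}t^if_i$. Then $f_j$ is a universal combination of products of $j$ derivatives of $\bar u$ of total order $j-1$. Consequently $\|\nabla^qf_j\|\le Ch^{-(j-1+q-\alpha)_+}$ for $j\le\alpha$ and $q\le\alpha+1$.

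Let $V(t,z)=\sum_{j\le\alpha}t^jf_j(z)$, and let $A_t$ be the time-one map of $V(t,\cdot)$. By construction, $A_t-\mathrm{id}-t\bar u$ and its first $\alpha$ derivatives in $t$ vanish at $t=0$.

For $|t|\le h$ and $p+q\le\alpha+1$, the derivative $\partial_t^p\nabla^qV$ is a sum over $j\ge p$ of terms of size $Ch^{j-p-(j-1+q-\alpha)_+}\le C$. The variational equations then give $\|\partial_t^{\alpha+1}A_t\|\le C$. Taylor's theorem yields $\|A_h-\mathrm{id}-h\bar u\|\le Ch^{\alpha+1}$. Finally, $W=V(h,\cdot)$ is $Ch$-Lipschitz. ∎

### A.4 Proof of Lemma A.3

Constants in this proof depend only on $d$, and $\delta$ is chosen last. Rescale space so that $\epsilon=\delta$; this preserves Lipschitz constants. Put $r=\sqrt d+1$ and $b=10r\mathbf e$. For $p\in\mathbb Z^d$, let $B_p$ be the open ball of radius $r$ about $p$. Let $R_\pm$ be the time-one maps of $W\pm b$. Gronwall's inequality gives

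$$R_\pm=\Phi^1\pm b+O(\delta),\qquad\ell(R_\pm)=O(\delta).$$

**Step I: displaced families of balls.** Join two distinct lattice points $p,p'$ if $|R_s^jp-R_s^{j'}p'|\le3r$ for some sign $s$ and some $j,j'\in\{0,1,2\}$. These maps and their inverses are $2$-Lipschitz, so the degree of this graph is bounded in terms of $d$. Colour it properly with $J=J(d)$ colours, and set $M=4J$.

Since $R_+p-R_-p=2b+O(\delta)$, we can give each $p$ a sign $s$ with $|R_sp-p|\ge9r$. The points $p,R_sp,R_s^2p$ are then more than $3r$ apart. Partition $\mathbb Z^d$ by colour and sign into classes $Z_1,\dots,Z_{2J}$, possibly empty, whose signs $s_i$ alternate. Define

$$P_0=\mathrm{id},\qquad P_i=R_{s_i}^2P_{i-1},\qquad U_i=P_{i-1}^{-1}R_{s_i}P_{i-1}.$$

Each of these maps $g$ satisfies $g(z+w)=g(z)+w+O(\delta|w|)$. So the drifts $\pm b$ add up to within $O(\delta)$, and

$$P_{2J}=\Phi^M+O(\delta),\qquad U_i=R_{s_i}+O(\delta).$$

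It follows that, for each $i$, the sets $U_i^jB_p$ with $p\in Z_i$ and $j\in\{0,1,2\}$ are pairwise disjoint.

**Step II: fragmentation.** The map $E=P_{2J}^{-1}G$ satisfies $\|E-\mathrm{id}\|+\ell(E)=O(\delta)$. Take a smooth partition of unity $\varphi_p=\varphi(\cdot-p)$ with $\varphi$ supported in $[-1,1]^d$. Put

$$E_i=\mathrm{id}+\Big(\sum_{p\in Z_1\cup\dots\cup Z_i}\varphi_p\Big)\cdot(E-\mathrm{id}),\qquad f_i=E_iE_{i-1}^{-1}.$$

These are $C^1$ diffeomorphisms with $\ell(E_i),\ell(f_i)=O(\delta)$, and $E=f_{2J}\cdots f_1$. The map $f_i$ is the identity outside the balls $B(p,r-\frac12)$ with $p\in Z_i$, so it preserves each of them.

**Step III: two flows for each fragment.** Fix $i$ and write $U=U_i$, $f=f_i$. Let $\tau$ be a smooth diffeomorphism supported in $\bigcup_{p\in Z_i}B_p$ that maps each $B(p,r-\frac12)$ into $B(p,\zeta')$. Then $\tau f^{-1}\tau^{-1}$ moves points by at most $2\zeta'$.

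For a map $g$ supported in these balls, write $g_{(j)}=U^jgU^{-j}$. Such maps with different subscripts in $\{0,1,2\}$ have disjoint supports, so they commute. Put

$$H=f_{(1)}(\tau f)_{(2)},\qquad H'=(\tau^{-1})_{(3)}.$$

Using $g_{(j)}U=Ug_{(j-1)}$, we get

$$HUH^{-1}=U\,f\,\tau_{(1)}(f^{-1}\tau^{-1})_{(2)},\qquad (H'UH'^{-1})\,U=U^2(\tau^{-1})_{(1)}\tau_{(2)}.$$

Therefore

$$(H'UH'^{-1})(HUH^{-1})=U^2f\rho_i,\qquad\rho_i=(\tau f^{-1}\tau^{-1})_{(2)}=\mathrm{id}+O(\zeta'). \tag{2}$$

Let $\Psi_{2i-1}$ and $\Psi_{2i}$ be the flow of $W+s_ib$ conjugated by $P_{i-1}HP_{i-1}^{-1}$ and by $P_{i-1}H'P_{i-1}^{-1}$, respectively. The conjugating maps are $C^1$ diffeomorphisms, so the new fields are admissible. They move points by at most $C$, so $\|\Psi_j^t-\Phi^t\|\le C=(C/\delta)\epsilon$.

By (2), $\Psi_{2i}^1\Psi_{2i-1}^1=P_if_i\rho_iP_{i-1}^{-1}$. Multiplying over $i$ gives

$$\Psi_M^1\cdots\Psi_1^1=P_{2J}\,f_{2J}\rho_{2J}\cdots f_1\rho_1=G+O(\zeta'),$$

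because $P_{2J}$ and the $f_i$ are $2$-Lipschitz. It remains to take $\zeta'$ small. ∎

## B Proofs for Section 2: Lower Bounds

We first design a GD map $F$, and then find a loss on which HB reproduces it.

**Lemma B.1.** *Fix smooth functions $S_0,\chi,P$ such that $\nabla S_0$, $\chi$, $P$ and all their derivatives are bounded. Put $\bar F=\mathrm{id}-h\nabla S_0$, and assume that $P(\bar F(z)/h)=P(z/h)$ within distance $1$ of $\operatorname{supp}\chi$. For $0\le a\le h^\alpha$ let*

$$S_1(z)=ah\,\chi(z)P(z/h),\qquad S=S_0+S_1,\qquad F=\mathrm{id}-h\nabla S,$$

$$L=\frac1{1-\mu}\Big[S-\mu\Big(S-\frac h2|\nabla S|^2\Big)\circ F^{-1}\Big].$$

*For small $h$, the field $-\nabla S$ is a fixed point of the operator $\mathcal T$ of $L$. Moreover $\|\nabla L\|_\alpha\le B$, where $B\ge1$ is independent of $a,h,\mu$.*

*Proof.* We have $\|\nabla^jS_1\|\le C_jh^{\alpha+1-j}$ for all $j$. So $\|\nabla S\|_\alpha\le C$, and $F$ is a diffeomorphism with $\|F^{\pm1}-\mathrm{id}\|_\alpha\le Ch$. Since $\nabla(S-\frac h2|\nabla S|^2)=(\nabla F)^\top\nabla S$, we obtain

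$$(1-\mu)\nabla L=\nabla S-\mu\nabla S\circ F^{-1}.$$

This is the fixed point equation. It also gives

$$\nabla L\circ F=\nabla S+\frac{\nabla S\circ F-\nabla S}{1-\mu}.$$

As $\psi\le1$, it suffices to show $\|\nabla S\circ F-\nabla S\|_\alpha\le Ch$. This difference is the sum of three terms.

First, $\|\nabla S_0\circ F-\nabla S_0\|_\alpha\le Ch$, because $S_0$ is fixed and smooth.

Second, $S_1\circ\bar F-S_1=ah(\chi\circ\bar F-\chi)P(\cdot/h)$ has $C^{\alpha+1}$ norm $O(h)$. Since $\nabla\bar F=I-h\nabla^2S_0$, it follows that $\|\nabla S_1\circ\bar F-\nabla S_1\|_\alpha\le Ch$.

Third,

$$\nabla S_1\circ F-\nabla S_1\circ\bar F=-h\int_0^1\nabla^2S_1(\bar F-th\nabla S_1)\,\nabla S_1\,dt .$$

For $j\le\alpha$, its $j$-th derivative is $O(h^{2\alpha-j})=O(h)$. ∎

The loss $L/B$ lies in $\mathcal L_\alpha$, and HB on $L/B$ with step size $B\eta$ is the same iteration as HB on $L$ with step size $\eta$. For a given step size we therefore run the construction at a step size $B$ times smaller. This changes $h$ by a constant factor, which we suppress. Lemma A.1 then gives

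$$\|F_k-F\|\le Ch^{\alpha+2}\qquad(k\ge n). \tag{3}$$

### B.1 Proof of the Lower Bound in Theorem 2.1(ii)

Write $x$ for the first coordinate. Apply Lemma B.1 with $S_0=-x$, $\chi=1$, $P=\cos(2\pi x)/(2\pi)$ and $a=h^\alpha$. Measure lengths in units of $h$, and put $\omega=\sin2\pi x$. Then

$$F_k=\mathrm{id}+(1+a\omega)\mathbf e+O(ah),\qquad\ell(F_k)\le Ch\qquad(k\ge n).$$

Let $\kappa=CKh\ge h$ bound the Lipschitz constants of the $W_k$. We may assume that $\kappa$ is below a small constant, since otherwise the claim follows from part (i), proved in B.2. Let $s=\max_{n\le k\le N}\|\varepsilon_k\|$ in the new units, and put $\bar s=s+a$. We must show $s\ge ca/\kappa$. As $a\le\kappa$, we may assume $s\le1$.

For bounded continuous $g$, let $\langle g\rangle$ be the limit of its averages over the cubes $[-R,R]^d$, along a fixed free ultrafilter on $R\in\mathbb N$. If $G-\mathrm{id}$ is bounded and $\ell(G)\le\frac12$, a change of variables gives

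$$\langle g\circ G\rangle=\langle g\rangle+O(\ell(G)\|g\|). \tag{4}$$

**Step I: what tracking requires.** Let $A_k$ be the time-one map of $W_k$. Put $D_k=A_k-\mathrm{id}-\mathbf e$, which is $2\kappa$-Lipschitz, and $g_k=Y_kX_k^{-1}-\mathrm{id}$, which is bounded by $s$. The identity $A_k\circ(\mathrm{id}+g_k)=(\mathrm{id}+g_{k+1})\circ F_k$ gives

$$D_k=a\omega\mathbf e+g_{k+1}\circ F_k-g_k+O(\kappa\bar s).$$

In particular $\|D_k\|\le C\bar s$. Since $\omega=\omega\circ F_k+O(h)$, formula (4) yields

$$\langle\omega D_k\rangle=\tfrac a2\mathbf e+\langle\omega g_{k+1}\rangle-\langle\omega g_k\rangle+O(\kappa\bar s). \tag{5}$$

**Step II: what a flow can supply.** Drop the index $k$. Let $\Phi$ be the flow of $W$, and write $Q=\Phi^{1/2}=\mathrm{id}+p$. For $0\le t\le1$ we have $|\Phi^tz-z-tW(z)|\le\kappa|W(z)|$. Taking $t=1$ and $t=\frac12$ shows that $\|W\|\le C$ and

$$\tilde Q:=Q-\tfrac12D=\mathrm{id}+\tfrac12\mathbf e+O(\kappa),\qquad\ell(\tilde Q)\le3\kappa .$$

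Hence $\omega=-\omega\circ\tilde Q+O(\kappa)$ and $D\circ Q=D\circ\tilde Q+O(\kappa\bar s)$. By (4),

$$\langle\omega\,(D\circ Q)\rangle=-\langle\omega D\rangle+O(\kappa\bar s).$$

On the other hand, $AQ=QA$ gives

$$D(Qz)-D(z)=p(z+\mathbf e+D(z))-p(z)=p(z+\mathbf e)-p(z)+O(\kappa\bar s).$$

Since $\omega$ has period $\mathbf e$, this implies $\langle\omega\,(D\circ Q)\rangle=\langle\omega D\rangle+O(\kappa\bar s)$. Comparing the two expressions gives $\langle\omega D\rangle=O(\kappa\bar s)$.

**Step III: summation.** Average (5) over the at least $c/h$ steps $n\le k<N$. The middle terms telescope, so

$$\tfrac a2\le Chs+C\kappa(s+a).$$

For small $\kappa$ this gives $s\ge ca/\kappa$. In the original units the error is at least $ch^\alpha/K$. ∎

### B.2 Proof of the Lower Bound in Theorem 2.1(i)

Replace $m$ by $\min(m,N-n,\lfloor1/h\rfloor)$, which changes it by at most a constant factor. Thus $mh\le1$ and $n+m\le N$.

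**Step I: the loss.** Write $z=(x,y,w)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Fix smooth functions $v,q,\chi_0$ on $\mathbb R$ such that:

- $v=1$ on $[-2,2]$, $\frac12\le v\le1$ on $[-\frac52,\frac52]$, and $v=3-|x|$ for $|x|\ge\frac52$;
- $q$ is nondecreasing, $q=0$ on $[-2,2]$, and $q=\operatorname{sign}x$ for $|x|\ge\frac52$;
- $\chi_0$ is supported in $(-1,1)$ and has integral $1$.

Let $\theta>0$ be a small constant. The constants in Steps II and III do not depend on it. Put $a=\theta h^\alpha$ and

$$S_0=-\int_0^xv-\frac{q(x)y^2}2+\frac{|w|^2}2,\qquad S_1=-ah\,\chi_0(x)\sin\frac{2\pi x}h\,\sin\frac yh .$$

The gradient flow of $S_0$ joins saddles at $x=\pm3$ along the $x$-axis. The map $\hat F=\mathrm{id}-h\nabla(S_0+S_1)$ is

$$\begin{aligned}x&\mapsto x+hv(x)+\tfrac h2q'(x)y^2+O\big(a\min(h,|y|)\big)\mathbf 1_{|x|<1},\\ y&\mapsto(1+hq(x))\,y+ha\,\chi_0(x)\sin\frac{2\pi x}h\cos\frac yh,\\ w&\mapsto(1-h)w .\end{aligned}$$

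Let $\mathcal R=\{|x|\le4,\ |y|\le1,\ |w|\le1\}$. The first $1/h$ iterates of $\mathcal R$ lie in a fixed ball. Cut off $S_1$ outside a neighbourhood of this ball, and cut off $S_0$ at distance more than $1$ further out. Lemma B.1 applies, because $\bar F(z)=(x+h,y,(1-h)w)$ within distance $1$ of the support of the resulting $\chi$. It gives a loss supported in a fixed ball $\Omega$, and a map $F$ with $F^m=\hat F^m$ on $\mathcal R$. We take $\Omega$ to contain the $1$-neighbourhood of $\mathcal R$.

Let $A$ be the time-$m$ map of $W_n$, so that $Y_{n+m}=AY_n$. We claim that

$$\sup_{\mathcal R}|A-F^m|>\sigma mh,\qquad\text{where }\sigma=\theta a. \tag{6}$$

The claim implies the lower bound, as follows. Let $s\le1$ bound $|\varepsilon_n|$ and $|\varepsilon_{n+m}|$ for initial points in $\Omega$; if there is no such $s$ we are done. The bijection $X_n$ fixes every point outside $\Omega$, so $Y_nX_n^{-1}$ is within $s$ of the identity on $\Omega$. By Brouwer's theorem, each $z\in\mathcal R$ equals $Y_n\beta_0$ for some $\beta_0\in\Omega$. Then (3) gives

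$$|Az-F^mz|\le Cs+Cmh^{\alpha+2}.$$

Together with (6), this gives $s\ge cmh^{\alpha+1}$ for small $h$.

**Step II: estimates for pseudo-orbits.** Suppose that (6) fails. Let $\pi$ be the nearest-point projection onto $\mathcal R$. A *pseudo-orbit* is a sequence with $z_{j+1}=\hat F(z_j)+\nu_j$, where

$$\nu_j=(A-F^m)(\pi z_{j+1-m})\ \text{ if }m\mid j+1,\qquad\nu_j=0\ \text{ otherwise}.$$

It is either bi-infinite or starts at an index divisible by $m$. If $z_{im}\in\mathcal R$, then $z_{(i+1)m}=Az_{im}$. We have $|\nu_j|\le\sigma\le\theta^2h$. Since the jumps are $m$ steps apart and have size at most $\sigma mh$,

$$\sum_je^{-h|j-i|/2}|\nu_j|\le C\sigma\quad\text{for every }i. \tag{7}$$

Pseudo-orbits have the following four properties.

**(P1)** If $|x_j|\le\frac52$, then $x_{j+1}\ge x_j+h/4$. If $x_j\ge\frac52$, then $x_{j+1}>\frac52$. Hence at most $C/h$ indices have $|x_j|\le\frac52$.

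This follows from the formula for $\hat F$ and $q'\ge0$.

**(P2)** Let $i\le j$. If $x_j\le-1$, then $|y_j|\le C(1-h)^{j-i}|y_i|+C\sigma$. If $x_i\ge1$, then $y_i=y_j/\Pi+O(\sigma)$ for some $\Pi\ge c(1+h)^{j-i}$.

Indeed, by (P1) the ripple vanishes between $i$ and $j$. All but $C/h$ of the factors $1+hq(x_l)$ equal $1-h$ in the first case and $1+h$ in the second. Now solve the linear recursion and use (7).

**(P3)** Let $i$ be the last index with $x_i\le-1$ and $j$ the first with $x_j\ge1$. If $y_i=O(\sigma)$, then for every $l\in[i,j]$,

$$y_l=O(a),\qquad y_j=a\Big(\sin\frac{2\pi x_l}h+O(\theta+h)\Big).$$

To see this, note that $x_i>-1-Ch$. So $v=1$ and $q=0$ during these at most $C/h$ steps, which gives $y_l=O(a)$. Consequently

$$x_l=x_i+(l-i)h+O(a^2/h+\sigma)=x_i+(l-i)h+O(\theta^2h).$$

The sines therefore agree up to $O(\theta^2)$. Also $\cos(y_l/h)=1+O(\theta^2)$ and $\sum_lh\chi_0(x_l)=1+O(h)$. Summing the recursion for $y$ proves (P3).

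**(P4)** We have $|w_{j+1}|\le(1-h)|w_j|+|\nu_j|$. If $|y_j|\le1$, then $(x_{j+1}-3)_+\le(1-h)(x_j-3)_++|\nu_j|$. If $x_j<-3-C\sigma$, then $x_l$ stays below $-3$ for $l\ge j$ and tends to $-\infty$.

These statements follow from (7) and the linear form of $\hat F$ for $|x|\ge\frac52$.

**Step III: the contradiction.** Consider the compact set

$$\Lambda=\{z:\ A^iz\in\mathcal R\text{ for all }i\in\mathbb Z\}.$$

Each of its points is the term $z_0$ of a bounded bi-infinite pseudo-orbit. By (P1)–(P4) and (7), such a pseudo-orbit has $y_j=O(\sigma)$ whenever $|x_j|\ge1$, and for all $j$ it satisfies

$$|x_j|\le3+C\sigma,\qquad|y_j|\le Ca,\qquad|w_j|\le C\sigma . \tag{8}$$

*The set $\Lambda$ is invariant under the flow $\Phi$ of $W_n$.* By (8), $\Lambda$ lies in the interior of $\mathcal R$. The flow is jointly continuous, so $\Phi^t\Lambda\subset\mathcal R$ for small $|t|$. Since $\Phi^t$ commutes with $A$, the set $\Phi^t\Lambda$ is $A$-invariant, and hence lies in $\Lambda$. Iterating gives the same for all $t$.

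*The set $\Lambda$ misses the hyperplane $x=h/4$.* If $x_0=h/4$, then (P3) gives $y_j\ge a/2$ at the first index with $x_j\ge1$. This contradicts $y_j=O(\theta a)$ when $\theta$ is small.

*The set $\Lambda$ contains a point with $|x|\le h/4$.* Let $J$ be a large multiple of $m$. Start pseudo-orbits at $z_{-J}=(\xi,0,0)$ with $\xi\in[-4,-2]$. They depend continuously on $\xi$. We have $x_0<-3$ for $\xi=-4$ by (P4), and $x_0>\frac52$ for $\xi=-2$ by (P1). So there is an interval of values of $\xi$ on which $|x_0|\le h/4$, with $x_0=-h/4$ at one end and $x_0=h/4$ at the other.

By (P2) and (P3), $y_J$ is negative at the first end and positive at the second. Hence $y_J=0$ for some $\xi$ in the interval. For this pseudo-orbit $y_{-J}=y_J=0$, and (P2)–(P4) give (8) for all $|j|\le J$. Thus $A^iz_0\in\mathcal R$ for $|i|\le J/m$. Any limit point of $z_0$ as $J\to\infty$ lies in $\Lambda$.

By (P1), the $A$-orbit of this point visits both $x<-1$ and $x>1$. Its flow line is connected and lies in $\Lambda$, so $\Lambda$ meets the hyperplane $x=h/4$. This contradiction proves (6). ∎

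## C Proofs for Section 3

### C.1 Proof of Proposition 3.1

Take $L\in\mathcal L_\alpha$ equal to $\lambda|\beta|^2/2$ on $|\beta|\le2$, for a constant $\lambda\in(0,1]$. Let $|\beta_0|=1$ and $\xi=\eta\lambda$. Then $\beta_{k+1}=(1-r_k)\beta_k$, where

$$r_{-1}=0,\qquad r_k=\xi+\frac{\mu r_{k-1}}{1-r_{k-1}} .$$

By induction, $r_k=\sum_{j\ge1}d_{k,j}\xi^j$ is a convergent series with nonnegative coefficients and sum at most $2h$. Hence $-\log(1-r_k)=\sum_jb_{k,j}\xi^j$ with $b_{k,j}\ge d_{k,j}$.

By Theorem 2.1 of Lyu et al. (2025), the field of HBF is here $W_k=-p_k(\xi)\beta$ for a polynomial $p_k$ of degree at most $\alpha$, and $\varepsilon_{k+1}-\varepsilon_k=O(\eta^{\alpha+1})$ for fixed $k$ and $\mu$. This forces $p_k=\sum_{j\le\alpha}b_{k,j}\xi^j$. Both trajectories stay in the unit ball, and

$$\beta(N\eta)=e^\Delta\beta_N,\qquad\Delta\ge\sum_{k<N}d_{k,\alpha+1}\,\xi^{\alpha+1}.$$

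The recursion gives $d_{k,1}=(1-\mu^{k+1})/(1-\mu)$ and

$$d_{k,j}\ge\mu d_{k-1,j}+\mu d_{k-1,1}d_{k-1,j-1}\qquad(j\ge2).$$

Unroll this inequality over $\lceil1/(1-\mu)\rceil$ steps and use induction on $j$. Since $\mu\ge\frac12$, we get

$$d_{k,j}\ge c_j(1-\mu)^{1-2j}\qquad\text{for }k\ge j\lceil1/(1-\mu)\rceil .$$

For $j=\alpha+1$ this covers all $k\ge n$. Therefore $\Delta\ge cN\eta^{\alpha+1}(1-\mu)^{-2\alpha-1}\ge c\psi^\alpha$. Finally $|\beta_N|\ge(1-2h)^N\ge c$, so $|\varepsilon_N|\ge c\psi^\alpha$. ∎

### C.2 Proof of Corollary 3.2

Put $\alpha=r-1$. Part (a) is Theorem 2.1(i) with $m=1$.

For part (b), take large integers $i$ and put $s_i=2^{-i}$, $\eta_i=2^{-i^2}$. Let $L_i\in\mathcal L_\alpha$ be the loss of Appendix B.2 for step size $\eta_is_i^\alpha$. Choose points $p_i\to0$ such that the balls $p_i+s_i\Omega$ are disjoint, and set

$$L(\beta)=\sum_is_i^{\alpha+2}\,L_i\Big(\frac{\beta-p_i}{s_i}\Big).$$

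The series converges in $C^{\alpha+1}$ to a compactly supported member of $\mathcal L_\alpha$. On the $i$-th ball, HB on $L$ with step size $\eta_i$ is a copy, scaled by $s_i$, of HB on $L_i$ with step size $\eta_is_i^\alpha$.

For $m=1$, the proof in B.2 uses only initial points in $\Omega$ and two consecutive steps at the end of the burn-in for step size $\eta_is_i^\alpha$. For large $i$, these steps lie between the values of $n$ and $N$ for step size $\eta_i$. So every piece-wise flow for $L$ with step size $\eta_i$ has

$$\max_{n\le k\le N}\|\varepsilon_k\|\ge c\,s_i(\eta_is_i^\alpha)^r=\eta_i^{\,r+o(1)}.$$

This is not $O(\eta_i^p)$ for any $p>r$. ∎
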